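\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Rbar}{\bar{\mathcal R}}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\cO}{\mathcal O}
\newcommand{\Q}{\mathcal Q}
\newcommand{\lip}{\ell_{\mathrm{Lip}}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{\bfseries A Short Proof of the Regret Bound for CASCADE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A frozen language model can improve during deployment by storing its successes and learning which of them to reuse. Guo et al.\ analyse such an agent, CASCADE, and bound its regret by a coverage gap of order $T^{1-1/d_0}$ plus a retrieval regret of order $B\sqrt T/\kappa_\sigma$. Their argument linearises a neural network and builds a bias-corrected confidence set. We prove the theorem without either step. The quantity $B$ already bounds the errors of the learner's own predictions, so the selection rule controls the retrieval regret directly. The only outside result needed is the tail bound for the norm of a Gaussian matrix. The required network width falls from $m\ge T^7$ to $m\ge T$, and the contexts may depend on earlier choices. The proof also shows that a Lipschitz constant suppressed in the original asymptotic statement is at least $\sqrt m/10$ with high probability. We therefore add two bounds that do not involve it.
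\end{abstract}

\section{Introduction}

An agent built on a large language model (LLM) often cannot change the model's weights, but it can change what the model is shown. CASCADE, introduced by Guo, Du, Chen, Chang and Wang \cite{guo}, keeps a bank of solved queries and uses a contextual bandit, Neural-LinLogUCB, to choose a stored case for each new query. Their main theorem \cite[Theorem 3]{guo} bounds the regret of this agent. It adds a bound on the loss due to gaps in the bank \cite[Theorem 4]{guo} to a bound on the loss due to poor retrieval \cite[Theorem 5]{guo}.

Most of the work lies in the second bound. Its proof follows the analysis of Neural-LinUCB \cite{xu} and uses nine lemmas, seven of them quoted from other papers. It represents the reward by tangent features, linearises the trained network, and controls a biased logistic estimator with a self-normalised martingale inequality.

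Here we show that the estimator need not be analysed. The theorem is stated in terms of $\|h-\tilde h\|_{H^{-1}}$, where $h$ lists the latent rewards, $H$ is the neural tangent kernel (NTK) matrix, and $\tilde h$ lists the very predictions on which the algorithm acts. The regret in one round is at most two prediction errors plus one exploration bonus. Cauchy--Schwarz bounds the errors, and a determinant identity sums the bonuses. Two elementary facts about the initial network complete the proof.

\section{Results}

\noindent\textbf{Overall regret.} Theorem~\ref{thm:main} is the main theorem of \cite{guo}, with the same rates and a smaller width. Its proof uses no lemma of \cite{guo} as a black box and no NTK approximation theorem.

\medskip\noindent\textbf{Coverage gap.} Theorem~\ref{thm:cov} gives the bound of \cite[Theorem 4]{guo} with smaller constants. It estimates directly the chance that no stored case lies near the query, without counting the cases in the bank.

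\medskip\noindent\textbf{Retrieval regret.} Theorem~\ref{thm:ret} holds for every rule for fitting the linear head and every bounded exploration schedule. Compared with \cite[Theorem 5]{guo}, the term $m^{-1/6}T^{5/3}$ disappears and $m^{-1/2}T^{3/2}$ becomes $m^{-1/2}T$. One logarithm acquires an additive term proportional to the depth. This does not affect the main theorem, and Remark~\ref{rem:depth} explains how to remove it.

\section{Discussion}\label{sec:disc}

The short proof makes a limitation of the statement visible. The rate $B\sqrt T/\kappa_\sigma$ in \cite{guo}, and hence in Theorem~\ref{thm:main}, treats the constant $\lip$ of Assumption~\ref{as:lip} as fixed while the width grows. By Lemma~\ref{lem:grad}, however, two distinct contexts force $\lip\ge\sqrt m/10$ with high probability. If $\lip$ really is held fixed, the asymptotic statement is therefore vacuous for large widths. The explicit bounds hold with the true value of $\lip$, but they then contain a term of order at least $BT$, both here and in \cite{guo}.

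The constant $\kappa_\sigma$ also needs care. Since $\dot\sigma\le1-\sigma$, it is at most the coverage gap of every round with a non-empty bank. It must therefore tend to zero when that gap does.

Proposition~\ref{prop:free} gives two guarantees that involve neither constant. The first has the form $B\sqrt T$ with the prediction error measured in the Euclidean norm. The second gives sub-linear total regret for any reranker, provided that the candidates are nearest neighbours of the query. As in \cite{guo}, the neural analysis concerns the theoretical ReLU version of the algorithm, and not its Transformer implementation.

\section{Methods}

\subsection{Problem Formulation}

In round $t\in[T]$ the agent receives a query $q_t\in\Q$ and holds a bank $\mathcal M_t$, with $\mathcal M_1=\emptyset$. A fixed recall rule returns a pool $\mathcal C_t\subseteq\mathcal M_t$ of $\min\{K,|\mathcal M_t|\}$ cases. The agent selects $c_t\in\mathcal C_t$, samples an answer $a_t\sim p_{\mathrm{LLM}}(\cdot\mid q_t,c_t)$, and observes $r_t=\mathcal R(q_t,a_t)\in\{0,1\}$. The case $(q_t,a_t,1)$ joins the bank if $r_t=1$.

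Let $\Rbar(q,c)$ be the probability of success on query $q$ with case $c$, and let $c_t^\star$ maximise $\Rbar(q_t,\cdot)$ over $\mathcal M_t$. If the bank is empty, put $c_t=c_t^\star=\emptyset$. The regret is $R_T=R_T^\Delta+R_T^\rho=\sum_t\Delta_t+\sum_t\rho_t$, where
\[
\Delta_t=\max_a\mathcal R(q_t,a)-\Rbar(q_t,c_t^\star),
\qquad
\rho_t=\Rbar(q_t,c_t^\star)-\Rbar(q_t,c_t).
\]
Two conventions are taken from the proofs in \cite{guo}. High-probability bounds refer to these sums, with no further expectation. Also, $c_t^\star$ belongs to the pool, which is what allows $R_T^\rho$ to be treated as the regret of a $K$-armed bandit.

\subsection{No-Regret Learning}

The assumptions are those of \cite{guo} and are restated in Supplementary Notes~\ref{sec:cov} and~\ref{sec:ret}. There $d_0$ is the intrinsic dimension of the queries, and the network has width $m$, depth $L$ and feature dimension $d$. As in \cite{guo}, $\tO$ suppresses logarithms and the problem parameters other than $T$, $B$ and $\kappa_\sigma$. In particular it suppresses $\lip$.

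\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:sim}--\ref{as:ntk} hold, and use the exploration coefficients in Eq.~\eqref{eq:alpha}. Let $B\ge1$ be an upper bound on $\|h-\tilde h\|_{H^{-1}}$, let $\delta\in(0,1)$, and let $m\ge\max\{T,\,2d,\,48L^2\log(4L/\delta)\}$. With probability at least $1-\delta$,
\[
R_T=
\begin{cases}
\tO\Big(\max\Big\{T^{\frac{d_0-1}{d_0}},\dfrac{B}{\kappa_\sigma}\sqrt T\Big\}\Big),&d_0>1,\\[2ex]
\tO\Big(\dfrac{B}{\kappa_\sigma}\sqrt T\Big),&0<d_0\le1.
\end{cases}
\]
\end{theorem}

\begin{proof}
Apply Theorems~\ref{thm:cov} and~\ref{thm:ret}, each with failure probability $\delta/2$. The sum in Theorem~\ref{thm:cov} is $\cO(T^{1-1/d_0})$ if $d_0>1$ and at most $1+\log T$ otherwise. In Theorem~\ref{thm:ret} take $\alpha=\max\{1,\alpha_T\}=\tO(1/\kappa_\sigma)$. Since $m\ge T$, we have $\tau\le\sqrt{2/\lambda}$, $\Gamma=\tO(1)$ and $T/\sqrt m\le\sqrt T$. Hence $R_T^\rho=\tO((\kappa_\sigma^{-1}+B)\sqrt T)$. This is $\tO(B\sqrt T/\kappa_\sigma)$ because $B\ge1$ and $\kappa_\sigma\le1/4$.
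\end{proof}

\appendix
\section*{Supplementary Notes}

\section{Comparison with Existing Works}

\noindent\textbf{Neural Contextual Bandits.} The initialisation and the NTK framework come from NeuralUCB \cite{zhou}. Exploration in the last layer was analysed by Xu et al.\ \cite{xu}, from whom \cite{guo} takes Assumption~\ref{as:lip} and the quantity $\|h-\tilde h\|_{H^{-1}}$. The arXiv versions of \cite{xu} differ. One of them has, in its Appendix C, an analysis that combines a self-normalised bound, a truncated potential sum and an additive term of the form $\sqrt T\,B_T$. It is the closest argument to Lemma~\ref{lem:det} and Proposition~\ref{prop:free}(a) that we know. Ours needs no concentration of the reward noise. Deb et al.\ \cite{deb} showed that the regret bound for NeuralUCB can be $\Omega(T)$, a limitation similar to the one in Section~\ref{sec:disc}.

\medskip\noindent\textbf{The Original Proof.} Our route avoids two steps of \cite{guo} that would need repair. First, its Lemma~8 asserts that $\|A_t^{-1}\sum_s\zeta_sz_s\|\le2d$ whenever $|\zeta_s|\le1$ and $A_t=\lambda I+\sum_sz_sz_s^\top$. For $d=\lambda=\zeta_s=1$ and $z_s=t^{-1/2}$, the left side is $\sqrt t/2$. Second, its coverage proof treats the retained queries as independent draws from the query distribution, although retention depends on success.

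\medskip\noindent\textbf{Borrowed Techniques.} The empty-ball estimate is classical in nearest-neighbour theory \cite{cover}, as is splitting the sample into blocks \cite[Chapter 6]{gyorfi}. The determinant argument is the elliptical potential lemma \cite{abbasi}. Bounding the weights by comparing regularised losses follows Verma et al.\ \cite{verma}, and the layer-by-layer perturbation bound is standard \cite{neyshabur}. The random signs in Lemma~\ref{lem:grad} are an idea of Hanin and Nica \cite[Proposition 2]{hanin}, and its lower-tail estimate follows Maurer \cite{maurer}. All of these steps are proved below.

\section{Coverage Gap Analysis}\label{sec:cov}

Let $(\Q,d_\Q)$ be a metric space of finite diameter $D$.

\begin{assumption}\label{as:sim}
For every query $q$ and successful case $c=(q',a',1)$, we have $1-\Rbar(q,c)\le L_\Q\,d_\Q(q,q')$.
\end{assumption}

\begin{assumption}\label{as:pmin}
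$\Rbar(q,c)\ge\pmin>0$ for every query $q$ and case $c$, including $c=\emptyset$.
\end{assumption}

\begin{assumption}\label{as:iid}
Each query is drawn from a distribution $\mathcal P$, independently of the past. There are $C_0,d_0>0$ such that every closed ball of radius $\varepsilon\in(0,D]$ has $\mathcal P$-mass at least $C_0\varepsilon^{d_0}$.
\end{assumption}

\begin{theorem}\label{thm:cov}
Suppose Assumptions~\ref{as:sim}--\ref{as:iid} hold. Let $\delta\in(0,1)$ and let $t_0\ge\log(2/\delta)/\pmin$ be an integer. For any retrieval policy, with probability at least $1-\delta$,
\[
R_T^\Delta\le t_0+L_\Q\Big(\frac{\log(2T/\delta)}{C_0\pmin}\Big)^{1/d_0}\sum_{t=t_0+1}^T(t-1)^{-1/d_0}.
\]
\end{theorem}

\begin{proof}
Fix $t$ and condition on $q_t$, which does not change the law of the earlier rounds. Given its own past, each earlier round stores a case within distance $\varepsilon$ of $q_t$ with probability at least $\pmin\min\{1,C_0\varepsilon^{d_0}\}$. So for any $j$ specified rounds before $t$,
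\begin{equation}\label{eq:miss}
\mathbb P(\text{none of them stores a case within $\varepsilon$ of $q_t$})
\le\exp\big(-j\pmin\min\{1,C_0\varepsilon^{d_0}\}\big).
\end{equation}
For $t>t_0$ define $\varepsilon_t$ by $(t-1)\pmin C_0\varepsilon_t^{d_0}=\log(2T/\delta)$. Call $t$ bad if $\mathcal M_t$ has no case within $\varepsilon_t$ of $q_t$. A round with $\varepsilon_t\le D$ is bad with probability at most $\delta/(2T)$, by Eq.~\eqref{eq:miss}. A round with $\varepsilon_t>D$ can be bad only if the first $t_0$ rounds all fail, a single event of probability at most $e^{-\pmin t_0}\le\delta/2$. Thus no round is bad with probability at least $1-\delta$. In that case $\Delta_t\le L_\Q\varepsilon_t$ for $t>t_0$ by Assumption~\ref{as:sim}, and $\Delta_t\le1$ for $t\le t_0$.
\end{proof}

\begin{remark}
The value of $t_0$ in \cite[Theorem 4]{guo} is admissible here. That theorem has $2\log(4T/\delta)$ in place of $\log(2T/\delta)$, so it follows.
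\end{remark}

\section{Retrieval Regret Analysis: Neural-LinLogUCB}\label{sec:ret}

\subsection{Preliminary}

\noindent\textbf{Contexts and Rewards.} A fixed encoding gives each candidate $c\in\mathcal C_t$ a context $x_{t,c}\in\R^d$. Its mean reward is $\Rbar(q_t,c)=\sigma(h_{t,c})$, where $\sigma(s)=1/(1+e^{-s})$ and $h_{t,c}$ is the latent reward of $x_{t,c}$. Rounds with an empty bank have $\rho_t=0$ and are left out of the bandit's sums. The analysis also applies, unchanged, to a $K$-armed bandit whose contexts are fixed in advance. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|v\|_A^2=v^\top Av$.

\medskip\noindent\textbf{Network.} Let $L\ge2$, let $d$ and $m=2n$ be even, and let $\phi(s)=\max\{s,0\}$. The network is
\[
f(x;\omega)=\sqrt m\,\phi\big(W_L\phi(W_{L-1}\cdots\phi(W_1x))\big)\in\R^d,
\]
where $\omega$ is the vector of all weights. At the initial point $\omega_0$,
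\[
W_l=\begin{pmatrix}V_l&0\\0&V_l\end{pmatrix}\quad(l<L),
\qquad W_L=\begin{pmatrix}V_L&-V_L\end{pmatrix}.
\]
Here $V_1$ is $n\times d/2$, $V_L$ is $d\times n$, and the other $V_l$ are $n\times n$. Their entries are independent centred Gaussians, of variance $2/n$ for $l<L$ and $1/n$ for $l=L$.

We take $\dot\phi(0)=1$. A convention is needed because the output pre-activations vanish at $\omega_0$. Any other fixed positive value changes only an absolute constant. The value $0$ would make the initial gradient vanish, so that gradient descent could never start.

\subsection{The Algorithm}

In round $t$ the algorithm has weights $\omega_{t-1}$ and a linear head $\theta_{t-1}\in\R^d$. It computes features and predictions
\[
z_{t,c}=f(x_{t,c};\omega_{t-1}),\qquad \tilde h_{t,c}=\theta_{t-1}^\top z_{t,c},
\]
and selects
\begin{equation}\label{eq:ucb}
c_t\in\arg\max_{c\in\mathcal C_t}\big\{\tilde h_{t,c}+\alpha_t\|z_{t,c}\|_{A_{t-1}^{-1}}\big\},
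\qquad A_t=\lambda I+\sum_{s\le t}z_sz_s^\top,
\end{equation}
where $z_s=z_{s,c_s}$ and $\lambda>0$. It then refits the head by regularised logistic regression, and the weights by minimising
\[
\mathcal L_t(\omega)=\frac1m\sum_{s\le t}\mathrm{CE}\big(r_s,\sigma(\theta_{s-1}^\top f(x_{s,c_s};\omega))\big)+\frac\lambda2\|\omega-\omega_0\|^2,
\]
where $\mathrm{CE}(r,p)=-r\log p-(1-r)\log(1-p)$. The only property of training that we use is $\mathcal L_t(\omega_t)\le\mathcal L_t(\omega_0)$. It holds for a minimiser and for any descent method started at $\omega_0$.

The exploration coefficients of \cite{guo} are
\begin{equation}\label{eq:alpha}
\alpha_t=\frac1{\kappa_\sigma}\Big(\nu\sqrt{2\big(d\log(1+Lt^2/\lambda)+\log(1/\delta)\big)}+\sqrt\lambda M\Big).
\end{equation}
Here $\kappa_\sigma\in(0,1/4]$ bounds $\dot\sigma$ from below on the relevant range, $\nu$ is a sub-Gaussian constant for the rewards, and $M$ bounds the norm of the true head. They enter our proof only through the size of $\alpha_T$.

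\subsection{Regret Analysis}

Let $h$ and $\tilde h$ be the vectors with entries $h_{t,c}$ and $\tilde h_{t,c}$. Let $H=(\tilde\Sigma^{(L)}+\Sigma^{(L)})/2$ be the NTK matrix of all the contexts \cite[Definition 1]{guo}. We need only its diagonal. For a unit vector and a standard Gaussian $g$, the identities $2\E\phi(g)^2=2\E\dot\phi(g)^2=1$ reduce the defining recursion to $\Sigma_{ii}^{(l)}=1$ and $\tilde\Sigma_{ii}^{(l+1)}=\tilde\Sigma_{ii}^{(l)}+1$, with $\tilde\Sigma^{(1)}_{ii}=1$. Thus
\begin{equation}\label{eq:diag}
H_{ii}=(L+1)/2\le L.
\end{equation}

\begin{assumption}\label{as:unit}
Every context has the form $x=(y,y)/\sqrt2$ with $\|y\|=1$.
\end{assumption}

The two halves of the initial network then cancel, so $f(x;\omega_0)=0$.

\begin{assumption}\label{as:lip}
Any two contexts satisfy $\|\nabla_\omega f(x;\omega_0)-\nabla_\omega f(x';\omega_0)\|\le\lip\|x-x'\|$.
\end{assumption}

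This is implied by the same inequality in the Frobenius norm.

\begin{assumption}\label{as:ntk}
$H$ is positive definite.
\end{assumption}

In particular the contexts are distinct, since equal contexts give equal rows of $H$. The last two assumptions concern the realised run. Our probability statements bound the chance that they hold and the conclusion fails.

\begin{theorem}\label{thm:ret}
Suppose Assumptions~\ref{as:unit}--\ref{as:ntk} hold. Let $\delta\in(0,1)$ and $m\ge\max\{2d,\,48L^2\log(2L/\delta)\}$. Let $\alpha\ge1$ and $0\le\alpha_t\le\alpha$ for all $t$, and put
\[
\tau=\sqrt{\frac{2T}{m\lambda}},\qquad
\Gamma=\log\Big(1+(5+\tau)^{2L}\frac{T^2}{\lambda^2}\Big).
\]
For any choice of the heads $\theta_t$, with probability at least $1-\delta$,
\[
R_T^\rho\le\alpha\sqrt{2dT\,\Gamma}+5\sqrt L\,\frac{\lip T}{\sqrt m}\,\|h-\tilde h\|_{H^{-1}}.
\]
\end{theorem}

\subsection{Proof of the Main Results}

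Write $e=h-\tilde h$ for the vector of prediction errors. The first lemma is the whole bandit argument, and it is deterministic.

\begin{lemma}\label{lem:det}
If $\|z_t\|\le G$ for all $t$, then
\[
R_T^\rho\le\alpha\sqrt{2dT\log\Big(1+\frac{TG^2}{\lambda d}\Big)}+\frac14\sum_t|e_{t,c_t^\star}-e_{t,c_t}|.
\]
\end{lemma}

\begin{proof}
Let $w_t=\|z_t\|_{A_{t-1}^{-1}}$. By Eq.~\eqref{eq:ucb}, $\tilde h_{t,c_t^\star}-\tilde h_{t,c_t}\le\alpha w_t$. Since $\sigma$ is increasing and $\frac14$-Lipschitz, and $\rho_t\le1\le\alpha$,
\[
\rho_t\le\alpha\min\{1,w_t\}+\tfrac14|e_{t,c_t^\star}-e_{t,c_t}|.
\]
We have $\det A_t=(1+w_t^2)\det A_{t-1}$ and $\operatorname{tr}A_T\le\lambda d+TG^2$. The AM--GM inequality for the eigenvalues of $A_T$ therefore gives
\[
\sum_t\min\{1,w_t^2\}\le2\sum_t\log(1+w_t^2)=2\log\det(A_T/\lambda)\le2d\log\Big(1+\frac{TG^2}{\lambda d}\Big).
\]
Sum the bound on $\rho_t$ and apply Cauchy--Schwarz.
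\end{proof}

Because $G$ appears only inside a logarithm, a crude bound on it is enough. We use the following fact \cite[Corollary 5.35 and its proof]{vershynin}: an $N\times N'$ matrix of independent standard Gaussians has norm above $\sqrt N+\sqrt{N'}+s$ with probability at most $e^{-s^2/2}$, for every $s\ge0$.

\begin{lemma}\label{lem:feat}
Suppose Assumption~\ref{as:unit} holds and $m\ge2d$. With probability at least $1-Le^{-m/16}$, we have $\|z_t\|\le(5+\tau)^L\sqrt{2T/\lambda}$ for all $t$.
\end{lemma}

\begin{proof}
Take $s=\sqrt n/2$. With the stated probability, all $L$ initial matrices $W_l$ have norm at most $\frac52\sqrt2<4$. Since $f(x;\omega_0)=0$,
\[
\tfrac\lambda2\|\omega_t-\omega_0\|^2\le\mathcal L_t(\omega_t)\le\mathcal L_t(\omega_0)\le(T\log2)/m.
\]
So each weight matrix stays within $\tau$ of its initial value.

For a unit input, let $\eta_l$ be the distance between the activations of layer $l$ at $\omega_t$ and at $\omega_0$. As $\phi$ is $1$-Lipschitz, $\eta_l\le(4+\tau)\eta_{l-1}+4^{l-1}\tau$, with $\eta_0=0$. By induction $\eta_l\le(4+\tau)^l-4^l$. Hence, for every context $x$,
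\[
\|f(x;\omega_t)\|=\sqrt m\,\eta_L\le\sqrt m\,\tau L(4+\tau)^{L-1}\le\sqrt{2T/\lambda}\,(5+\tau)^L.\qedhere
\]
\end{proof}

The last lemma serves only to express the bound in terms of $\lip/\sqrt m$. Let $f_1$ be the first coordinate of $f$.

\begin{lemma}\label{lem:grad}
Fix $x\ne x'$ of the form in Assumption~\ref{as:unit}. With probability at least $1-Le^{-m/(48L^2)}$,
\[
\|\nabla_\omega f_1(x;\omega_0)-\nabla_\omega f_1(x';\omega_0)\|\ge\frac{\sqrt m}{10}\,\|x-x'\|.
\]
\end{lemma}

\begin{proof}
\emph{Reduction to the first layer.} Let $y,y'$ be the unit vectors corresponding to $x,x'$, and let $\psi$ be their angle, so that $\|x-x'\|=2\sin(\psi/2)$. Put $a_0=y$ and $a_l=\phi(V_la_{l-1})$. For $2\le l<L$ let $D_l$ be the diagonal $0/1$ matrix marking the active neurons of layer $l$. Let $v^\top$ be the first row of $V_L$, and set
\[
\beta=V_2^\top D_2\cdots V_{L-1}^\top D_{L-1}v
\]
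(so $\beta=v$ if $L=2$). Consider the derivative of $f_1$ with respect to the upper left block of $W_1$. At $x$, its $i$th row is $\sqrt n\,\beta_iy^\top$ if $(V_1y)_i>0$. At $x'$, that row is a multiple of $y'^\top$, and it is zero if $(V_1y')_i<0$.

Let $D_1$ mark the indices with $(V_1y)_i>0$ if $\psi\le\pi/2$, and those with $(V_1y)_i>0>(V_1y')_i$ otherwise. Indices are marked independently, with probability $\mu_1\ge1/4$ equal to $1/2$ or $\psi/(2\pi)$. For a marked $i$, the two rows differ by at least $\sqrt n|\beta_i|\sin\psi$ in the first case and by $\sqrt n|\beta_i|$ in the second. Both are at least $\sqrt n|\beta_i|\sin(\psi/2)$. The gradients therefore differ by at least $\frac12\sqrt n\,\|D_1\beta\|\,\|x-x'\|$. As $32\mathrm e<100$, it suffices to show
\begin{equation}\label{eq:goal}
\|D_1\beta\|^2\ge1/(4\mathrm e).
\end{equation}

\emph{Decoupling.} Realise the weights as $V_l=S_lU_lS_{l-1}$ for $2\le l<L$, and $v=S_{L-1}u$. Here $U_l$ and $u$ have the laws of $V_l$ and $v$, $S_1=I$, and the other $S_l$ are uniform diagonal sign matrices. All of these are independent of each other and of $V_1$. The signs cancel in $\beta$, so $\beta=b_1$, where
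\[
b_{L-1}=u,\qquad b_{l-1}=U_l^\top D_lb_l.
\]
The pre-activation of layer $l$ is $S_lp_l$, where $p_l=U_lS_{l-1}a_{l-1}$ does not involve $S_l$. If a coordinate of $p_l$ is zero, let the corresponding sign in $S_l$ decide that entry of $D_l$. Revealing $S_2,S_3,\dots$ in turn shows that the diagonal entries of $D_2,\dots,D_{L-1}$ are independent fair bits, independent of $V_1$, $u$ and the $U_l$.

This tie rule does not affect the conclusion. If Eq.~\eqref{eq:goal} holds under it, then every $D_l$ is non-zero. By induction, almost surely every $a_l$ with $l<L$ is then non-zero and no tie occurs.

\emph{Concentration.} Put $\mu_l=1/2$ for $l\ge2$, $s_{L-1}=1$ and $s_{l-1}=2\|D_lb_l\|^2$. Given $(b_k,D_k)_{k>l}$, the vector $b_l$ is $\mathcal N(0,s_lI/n)$ and independent of $D_l$. Thus $\|D_lb_l\|^2$ is $s_l$ times the average of $n$ independent copies of $X=\xi g^2$, where $\xi\sim\mathrm{Bernoulli}(\mu_l)$ and $g\sim\mathcal N(0,1)$ are independent. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\E e^{-\gamma X}\le\exp(-\gamma\mu_l+3\gamma^2\mu_l/2)$ for $\gamma\ge0$. Markov's inequality with $\gamma=1/(3L)$ yields
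\[
\mathbb P\big(\|D_lb_l\|^2<(1-1/L)\mu_ls_l\big)\le e^{-n\mu_l/(6L^2)}\le e^{-m/(48L^2)}.
\]
Outside these $L-1$ events, $\|D_1b_1\|^2\ge\frac14(1-1/L)^{L-1}\ge1/(4\mathrm e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ret}]
If no round has two candidates, then $R_T^\rho=0$. Before the first round that has two, every choice is forced. So whether there is such a round, and what its contexts are, is independent of $\omega_0$. Condition on these and apply Lemma~\ref{lem:grad} to two of the contexts. The events of Lemmas~\ref{lem:feat} and~\ref{lem:grad} both hold with probability at least $1-2Le^{-m/(48L^2)}\ge1-\delta$.

On these events, Assumption~\ref{as:lip} gives $\lip\ge\sqrt m/10$. Since $d\ge2$, the logarithm in Lemma~\ref{lem:det} is at most $\Gamma$. By Cauchy--Schwarz and Eq.~\eqref{eq:diag}, every entry of $e$ satisfies $|e_i|\le\sqrt{H_{ii}}\,\|e\|_{H^{-1}}\le\sqrt L\,\|e\|_{H^{-1}}$. Lemma~\ref{lem:det} now gives
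\[
R_T^\rho\le\alpha\sqrt{2dT\,\Gamma}+\tfrac12\sqrt L\,T\|e\|_{H^{-1}}
\le\alpha\sqrt{2dT\,\Gamma}+5\sqrt L\,\frac{\lip T}{\sqrt m}\|e\|_{H^{-1}}.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Nothing below is needed for it.

\subsection{Further Consequences}

\begin{remark}[The explicit bound of Guo et al.]\label{rem:depth}
Put $\Gamma_0=\log(1+LT^2/\lambda^2)$. Up to absolute constants, the bound in \cite[Theorem 5]{guo} is
\[
\alpha_T\sqrt{dT\,\Gamma_0}+\frac{d\sqrt{L\log(1/\delta)}}{\kappa_\sigma}\|e\|_{H^{-1}}
\Big(\frac{T^{5/3}L^3\sqrt{d\log m}}{m^{1/6}\lambda^{2/3}}+\frac{\lip T^{3/2}}{\sqrt{m\lambda}}\Big).
\]
We compare in the range $\lambda\le T$, $\delta\le1/2$. Restrictions of this kind are implicit in \cite{guo} where terms are absorbed into absolute constants. In this range $\alpha_T\ge1$, because $\nu^2$ is at least the reward variance, which is at least $\kappa_\sigma$.

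Our second term is at most an absolute constant times the $\lip$ term above. For the first term, $\Gamma\le\Gamma_0+2L\log(5+\tau)$. Theorem~\ref{thm:ret} therefore gives the displayed bound when $m\ge2T/\lambda$ and $T\ge2^L\lambda$. In general it gives that bound with an extra factor $\cO(\sqrt L)$ in the first term.

For fixed contexts and $m\ge\mathrm{poly}(L,T/\lambda,\log(dTK/\delta))$, this factor can be removed by a published estimate \cite[Lemmas B.4 and B.6]{zhou}, due to Cao and Gu \cite{cao}. Let $F$ be one coordinate of $f$ with the last ReLU omitted. There are absolute constants $k_1,k_2,k_3$ with the following property. If
\[
k_1(mL)^{-3/2}\log^{3/2}(TKL^2/\delta)\le\tau\le k_2L^{-6}\log^{-3/2}m,
\]
then with probability at least $1-\delta$, for all contexts and all $\|\omega-\omega_0\|\le\tau$,
\[
\|\nabla_\omega F(x;\omega_0)\|\le k_3\sqrt{mL},\qquad
|F(x;\omega)-\langle\nabla_\omega F(x;\omega_0),\omega-\omega_0\rangle|\le k_3\tau^{4/3}L^3\sqrt{m\log m}.
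\]
At the stated width this gives $|F|=\cO(\tau\sqrt{mL})$. A union bound over the $d$ coordinates gives $G^2=\cO(dLT/\lambda)$, and the logarithm in Lemma~\ref{lem:det} becomes $\cO(\Gamma_0)$. We do not remove the factor $\sqrt L$ at smaller widths. The proof in \cite{guo} does not cover those widths either: its Lemma~5 needs $m$ polynomial in $T/\lambda$, although its Theorem~5 does not list this requirement.
\end{remark}

Finally, the same arguments give two bounds that use neither Assumption~\ref{as:lip} nor Assumption~\ref{as:ntk}.

\begin{proposition}\label{prop:free}
Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:unit}, with $m$, $\alpha$ and $\Gamma$ as in Theorem~\ref{thm:ret},
\[
R_T^\rho\le\alpha\sqrt{2dT\,\Gamma}+\sqrt{T/8}\,\|h-\tilde h\|.
\]
\item[(b)] Suppose Assumptions~\ref{as:sim}--\ref{as:iid} hold and the pool consists of the $K$ cases nearest to $q_t$ in $d_\Q$, whether or not it contains $c_t^\star$. For fixed $K$ and any rule for choosing from the pool, $R_T=\tO(T^{\max\{0,\,1-1/d_0\}})$.
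\end{enumerate}
\end{proposition}

\begin{proof}
(a) The non-zero terms of the last sum in Lemma~\ref{lem:det} involve at most $2T$ entries of $e$, each once. The sum is thus at most $\sqrt{2T}\|e\|$. Apply Lemma~\ref{lem:feat}.

(b) Put $\Lambda=\log(KT/\delta)$ and $t_1=K\lceil\Lambda/\pmin\rceil$. For $t>t_1$, take $K$ disjoint blocks of $j_t=\lfloor(t-1)/K\rfloor$ earlier rounds, and let $\varepsilon_t=(\Lambda/(C_0\pmin j_t))^{1/d_0}$. By Eq.~\eqref{eq:miss}, a given block stores no case within $\varepsilon_t$ of $q_t$ with probability at most $\delta/(KT)$. So, with probability at least $1-\delta$, all $K$ candidates lie within $\varepsilon_t$ of $q_t$ for every $t>t_1$. Assumption~\ref{as:sim} gives $R_T\le t_1+L_\Q\sum_{t>t_1}\varepsilon_t$, which has the stated order.
\end{proof}

\end{document}
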